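# Simultaneous inference without sparsity: nonlinear confounding identifies dense effects in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that adjust large-scale tests for unmeasured confounders restrict the effects they are meant to find: the effects must be sparse, vanish on known controls, or be orthogonal to the confounding. Under a linear factor model with an arbitrary confounding mechanism, some such restriction is unavoidable. This paper shows that the obstruction comes from exact linearity. We study multivariate generalized linear models in which a binary treatment may affect every outcome and the confounders enter through unknown smooth functions. If the confounding surface is curved, which holds after an arbitrarily small random perturbation, all effects are identified. With more outcomes than samples, we construct asymptotically normal estimators that are as efficient as a semiparametric oracle observing the confounders. We establish control of the family-wise error rate and the false discovery proportion. Identification is certified from the data, and certified inference is valid whether or not curvature holds. Finally, we find the minimax rate in a weakly nonlinear submodel with $n$ samples and $p\ge n$ outcomes. Nonlinearity of order $(np)^{-1/4}$ is necessary and sufficient for root-$n$ estimation of dense effects.

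## 1 Introduction

Differential expression studies compare two groups of samples on thousands of genes, and the groups usually differ in more than the condition under study. Since Leek and Storey (2007), the standard remedy has been to learn the unmeasured variables from the outcomes themselves. The linear predictor of the $p$ outcomes is modeled as $bx+\Gamma z$, where $x$ is the treatment, $b$ the vector of direct effects, and $z$ a latent confounder. Replacing $(z,b)$ by $(z-dx,\,b+\Gamma d)$ leaves the data unchanged. If the dependence between $x$ and $z$ is unrestricted, the component of $b$ in the column space of $\Gamma$ is therefore not identified.

The literature closes this gap by restricting $b$. For linear models, the restrictions include negative controls (Gagnon-Bartsch and Speed, 2012), sparsity (Wang et al., 2017) and orthogonality to $\Gamma$ (Bing et al., 2022). For generalized linear models, Du, Wasserman and Roeder (2023), whose work is our starting point, develop simultaneous inference under arbitrary confounding mechanisms and sparse effects. Ouyang et al. (2024) replace sparsity by a minimal $\ell_1$-norm condition, and Lee and Ning (2025) impose orthogonality. Without such restrictions one obtains bounds (Zheng et al., 2022). Yet a disease or a genetic perturbation may move most genes, along the same programs as the confounders. In a linear factor model, the data cannot reveal that this has happened.

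Nonlinear confounding has been studied when some measurements are known to be free of treatment effects. Feng (2020) uses auxiliary proxies, Deaner et al. (2025) use a long pre-treatment history, and Du, Roeder and Wasserman (2024) use control outcomes. In these works nonlinearity is a difficulty to be accommodated.

In this paper, nonlinearity is the source of identification. Confounding moves samples along a surface in the space of linear predictors, while treatment translates that surface. A plane can slide along itself, but a suitably curved surface cannot. To our knowledge, this gives the first root-$n$ inference for this problem with no control outcomes, no sparsity or orthogonality condition, and no model for the confounding mechanism. Our results are as follows.

1. *Identification.* Dense effects are identified under a curvature condition, and that condition is generic (Propositions 1 and 2).
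2. *Oracle inference.* Every effect can be estimated as efficiently as if the confounders were observed (Theorem 4). Validity needs no variance model, so it covers negative binomial counts with a log link and unknown dispersions.
3. *Certification.* The procedure checks from the data whether the effects are pinned down. Its simultaneous error guarantees after this check do not assume curvature (Theorems 3 and 5).
4. *Sharp threshold.* In a quadratic submodel we determine how much nonlinearity is needed (Theorem 6).

Several ingredients have precedents. Härdle and Marron (1990) estimate shifts between regression curves of common shape when the regressor is observed. Aligning data sets on a common manifold is a standard idea in batch correction (Haghverdi et al., 2018; Landa et al., 2024), where the aim is integration rather than inference on each effect. We use spectral estimation of smooth matrices (Chatterjee, 2015), cross-fitting over matrix entries (Abadie et al., 2024), and the link-weighted residuals of Du et al. (2023). Our final weights follow the balancing approach of Javanmard and Montanari (2014), Athey et al. (2018) and Hirshberg and Wager (2021).

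**Organization and notation.** Section 2 presents the model and identification. Sections 3 and 4 treat estimation and inference, and Section 5 treats weak nonlinearity. Proofs are in the appendix.

On $\mathbb R^p$ we use the normalized inner product $\langle h,h'\rangle=p^{-1}\sum_jh_jh'_j$ and its norm $\|\cdot\|$. The normalized versions on $\mathbb R^n$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The ordinary Euclidean norm is $|\cdot|$, and $\|\cdot\|_{C^s}$ is the Hölder norm of non-integer order $s$. The symbols $\lesssim$ and $O$ hide constants that do not depend on $(n,p)$, and $\tilde O$ also hides powers of $\log n$. We write $\bar\Phi$ for the standard normal upper tail and "w.h.p." for "with probability tending to one". Limits are taken along arbitrary sequences of models that satisfy the assumptions with fixed constants.

## 2 Modeling differential expression

### 2.1 Generalized linear model with nonlinear confounders

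We observe a treatment $x_i\in\{0,1\}$ and outcomes $y_i\in\mathbb R^p$. The confounder $z_i\in\mathcal Z=[0,1]^r$ is unobserved. For a known inverse link $m$,

$$
\mathbb E[y_{ij}\mid x_i,z_i]=m(\theta_{ij}),\qquad \theta_{ij}=b_jx_i+g_j(z_i). \tag{1}
$$

Both $b\in\mathbb R^p$ and $g=(g_1,\dots,g_p)$ are unknown. The linear factor model is the case of affine $g$. We call $\mathcal M=g(\mathcal Z)$ the *confounding surface*.

Let $P_0$ and $P_1$ be the laws of $z$ given $x=0$ and $x=1$. No causal direction between $x$ and $z$ is assumed. We ask only that the two laws share some mass: for a constant $\kappa>0$,

$$
\varrho:=\int\min(dP_0,dP_1)\ \ge\ 3\kappa. \tag{O}
$$

The propensity score may be discontinuous and may equal zero or one on large sets. An oracle that observes $z$ also needs (O), because its semiparametric information for $b_j$ is of order $\varrho$.

### 2.2 Identification by curvature

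We call the confounding *curved* if, for a constant $t\in(0,1/2]$,

$$
P_1\big\{z:\operatorname{dist}(g(z)+h,\mathcal M)\le t\|h\|\big\}\le\kappa\qquad\text{for every }h\in\mathbb R^p\setminus\{0\}. \tag{C}
$$

Thus every translation moves most of the surface off itself. The condition does not involve $b$.

**Proposition 1 (Identification of $b$).** *Under (O) and (C), $b$ is the only $h\in\mathbb R^p$ for which the law of $\theta$ given $x=0$ and the law of $\theta-h$ given $x=1$ share mass greater than $\kappa$.*

For example, suppose the controls lie on the parabola $(z,z^2)$. The treated lie on $(z+b_1,z^2+b_2)$, and any arc of this curve determines $(b_1,b_2)$, however the samples are distributed along it.

Proposition 1 treats the law of $(x,\theta)$ as known. In a sample, each $\theta_{ij}$ is seen through one noisy observation, and each $g_j$ can be learned only at a nonparametric rate. Oracle inference nevertheless requires locating the translation to accuracy $o(n^{-1/2})$ in the directions that matter.

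## 3 Estimation

We have $n+n'$ samples, of which $n'=\lceil n/\log n\rceil$ are reserved for a preliminary step. The others are indexed by $i=1,\dots,n$. The dimension $r$ and a constant $C\ge2$ are fixed.

**Assumption 1 (Outcomes).** The samples are independent. Given $(x_i,z_i)$, the errors $\epsilon_{ij}=y_{ij}-m(\theta_{ij})$ are independent over $j$, have variance at least $1/C$, and satisfy $\mathbb E\exp(|\epsilon_{ij}|/C)\le2$. The function $m$ is infinitely differentiable on $\mathbb R$, with $m'>0$.

**Assumption 2 (Treatment and confounders).** The pairs $(x_i,z_i)$ have a common law satisfying (O). Both $\pi_x=\mathbb P(x_i=x)$ are at least $1/C$. The marginal density of $z_i$ on $\mathcal Z$ lies in $[1/C,C]$.

**Assumption 3 (Model parameters).** For a non-integer $s>\max(1,r/2)$, each $g_j$ extends to $\mathbb R^r$ with $\|g_j\|_{C^s}\le C$. Moreover, $|b_j|\le C$ and
$$\|g(z)-g(z')\|\ge|z-z'|/C\qquad(z,z'\in\mathcal Z).$$

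For affine $g$, the last inequality is the usual pervasiveness condition on the loadings. Both it and (C) are generic.

**Proposition 2 (Genericity).** *Let Assumption 2 hold, and let $g_1,\dots,g_p$ be any functions with $\|g_j\|_{C^s}\le C$. Fix $\rho>0$, let $\gamma_j$ be independent and uniform on $\{\pm1\}^{r+1}$, and put*
$$g_j^\rho(z)=g_j(z)+\rho\,\gamma_j^\top(z,|z|^2).$$
*As $p\to\infty$, w.h.p. $g^\rho$ satisfies (C) and the conditions on $g$ in Assumption 3, with constants depending only on $(C,r,s,\kappa,\rho)$.*

Throughout Sections 3 and 4, we assume $n^{1+c}\le p\le n^C$ for some $c>0$. Fix $a\in(0,1/20)$ so small that $p\ge n^{1+10a}$ and $2s/r\ge(1+10a)/(1-10a)$. Set

$$
\tau_k=n^{-1/2-ka},\qquad K=\lfloor n\tau_5\rfloor,\qquad\text{so that}\qquad K/n+K^{-2s/r}+p^{-1/2}\lesssim\tau_5. \tag{2}
$$

Fix a small constant $\lambda>0$ and divide the outcomes into $\lceil1/\lambda\rceil$ folds of nearly equal size. To test the outcomes in a fold $J$, we recover the confounders from the columns outside $J$. Steps 1–3 use only these columns, and vectors in $\mathbb R^p$ are filled with zeros on $J$.

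### 3.1 Estimation of latent coordinates

Let $\mathsf L(y)$ be $m^{-1}$ applied to $y$ after clipping to $[m(-2C),m(2C)]$. For a matrix $A$, let $\mathsf T(A)$ be obtained by applying $\mathsf L$ entrywise to a best rank-$K$ approximation of $A$. Define the working response
$$\Psi(y,\vartheta)=\vartheta+\{y-m(\vartheta)\}/m'(\vartheta).$$
For $|\vartheta|\le2C$, Taylor's theorem gives

$$
\Psi(y_{ij},\vartheta)=\theta_{ij}+\epsilon_{ij}/m'(\vartheta)+O\big((\vartheta-\theta_{ij})^2\big). \tag{3}
$$

**Step 1 (Directions).** Apply $\mathsf T$ to the outcomes of the reserved samples, obtaining rows $\bar\theta_i$. Define $\hat\Sigma h=n'^{-1}\sum_i\langle\bar\theta_i,h\rangle\bar\theta_i$. Let $f_1,\dots,f_R$ be its orthonormal eigenvectors with eigenvalue at least $\lambda$, and put $Wh=(\langle f_l,h\rangle)_{l\le R}$.

Both $R$ and the entries of the $f_l$ are bounded by $4C^2/\lambda$, and the $f_l$ vanish on $J$.

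**Step 2 (Coordinates).** Divide the entries of the main outcome matrix $Y$ into two sets by independent fair coins. For an entry $(i,j)$ in one set, let $\hat\theta_{ij}$ be that entry of $\mathsf T(2Y')$, where $Y'$ equals $Y$ on the other set and zero elsewhere. Put
$$\hat v_i=W\big(\Psi(y_{ij},\hat\theta_{ij})\big)_j .$$

The target of $\hat v_i$ is
$$v_i=\phi(z_i)+\delta x_i,\qquad \phi=Wg,\quad \delta=Wb.$$
Sparsity would make $\delta$ negligible. For dense effects it can be of order one and must be estimated.

### 3.2 Estimation of the treatment shift

For weights $w\in\mathbb R^n$ and a candidate shift $h\in\mathbb R^R$, define
$$
\operatorname{Imb}(w,h)=\sup_{\|G\|_{C^s(\mathbb R^R)}\le1}\Big|\frac1n\sum_{i=1}^nw_i\,G(\hat v_i-hx_i)\Big|.
$$
Let $\mathcal W=\{w:\langle w,x\rangle_n=1,\ \|w\|_\infty\le\log^2n\}$, and let $\bar x$ be the fraction of treated samples.

**Step 3 (Alignment).** Let $\hat{\mathcal H}$ be the set of $h$ for which some $w\in\mathcal W$ satisfies

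$$
\operatorname{Imb}(w,h)\le\tau_4,\qquad \frac1n\sum_{i=1}^nx_i\operatorname{dist}\Big(w_i,\Big[0,\frac1{2\kappa\bar x}\Big]\Big)\le\frac1{\log n}. \tag{4}
$$

Let $\hat\delta$ be an element of $\hat{\mathcal H}$ of least norm, or zero if the set is empty. Put $\hat u_i=\hat v_i-\hat\delta x_i$. The fold is *certified* if $\hat{\mathcal H}$ is nonempty and has diameter at most $\tau_3$.

The second constraint in (4) makes the treated weights nearly nonnegative and spreads them over at least about a fraction $2\kappa$ of the treated. So $\hat{\mathcal H}$ consists of the shifts after which a substantial part of the treated group can be balanced against controls.

**Theorem 3 (Estimation error of $\hat\delta$).** *Let Assumptions 1–3 hold. There is $\lambda_0>0$, depending only on the constants in the conditions assumed, such that for every fixed $\lambda\le\lambda_0$ the following hold w.h.p. in every fold.*

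1. *The set $\hat{\mathcal H}$ contains $\delta$. In particular, $|\hat\delta-\delta|\le\tau_3$ if the fold is certified.*
2. *If (C) holds, then $\sup_{h\in\hat{\mathcal H}}|h-\delta|\lesssim\tau_4$ and the fold is certified.*
3. *If $\sum_j|b_j|\le p\tau_5$, then $|\hat\delta-\delta|\le\tau_3$, with or without (C).*

No eigengap is required, and the matrix $(g_j(z_i))$ need not have bounded rank. From now on, $\lambda\le\lambda_0$ is fixed.

## 4 Inference

### 4.1 Balanced and weighted bias correction

Choose working precision functions $\omega_j:[-2C,2C]\to\mathbb R$ that are uniformly Lipschitz and bounded away from zero and infinity. We call them *correct* if $\operatorname{Var}(y_{ij}\mid x_i,z_i)=m'(\theta_{ij})^2/\omega_j(\theta_{ij})$. For a canonical exponential family, $\omega_j=m'$ is correct.

**Step 4 (Debiasing).** Draw independent $\xi_i\sim\operatorname{Bernoulli}(1/\log n)$. For $j\in J$, let $(\hat G_0,\hat G_1)$ minimize
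$$\sum_i\xi_i\{y_{ij}-G_{x_i}(\hat u_i)\}^2\quad\text{subject to}\quad\|G_0\|_{C^s},\|G_1\|_{C^s}\le\log n,$$
and put $\check\theta_{ij}=\mathsf L(\hat G_{x_i}(\hat u_i))$. Let $w=w^{(j)}$ solve

$$
\min_{w\in\mathcal W}\ \frac1n\sum_i\frac{w_i^2}{\omega_j(\check\theta_{ij})}\quad\text{subject to}\quad\operatorname{Imb}(w,\hat\delta)\le\tau_2,\quad w_i\xi_i=0\ \text{ for all }i. \tag{5}
$$

Return
$$
\hat b_j=\frac1n\sum_iw_i\Psi(y_{ij},\check\theta_{ij}),\qquad
\hat\sigma_j^2=\frac1n\sum_iw_i^2\{\Psi(y_{ij},\check\theta_{ij})-\check\theta_{ij}\}^2 .
$$
If (5) is infeasible, return $\hat b_j=0$ and $\hat\sigma_j=\infty$.

Our benchmark is an oracle that observes $z$ and fits the generalized partially linear model (1). With correct $\omega_j$, its efficient variance is $1/\mathcal I_j$ (see Severini and Staniswalis, 1994), where
$$
\mathcal I_j=\mathbb E\big[\omega_j(\theta_{1j})\{x_1-e_j(z_1)\}^2\big],\qquad
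e_j(z_1)=\frac{\mathbb E[x_1\omega_j(\theta_{1j})\mid z_1]}{\mathbb E[\omega_j(\theta_{1j})\mid z_1]} .
$$
Note that $\mathcal I_j\asymp\mathbb E\operatorname{Var}(x\mid z)\asymp\varrho$.

**Theorem 4 (Asymptotic normality and oracle efficiency).** *Under Assumptions 1–3 and (C), for every sequence of indices $j$,*
$$\sqrt n\,\frac{\hat b_j-b_j}{\hat\sigma_j}\ \xrightarrow{d}\ \mathcal N(0,1).$$
*If the working precisions are correct, then $\max_{j\le p}\hat\sigma_j^2\,\mathcal I_j\le1+o_{\mathbb P}(1)$. The same conclusions hold if (C) is replaced by $\sum_j|b_j|\le p\tau_5$.*

Under (C), the only condition on the effects is $|b_j|\le C$. All of them may be nonzero, and $b$ may point along the leading principal direction of the confounding.

The last sentence of the theorem shows that the same procedure also covers flat confounding with sparse effects. Up to an arbitrarily small power of $n$, its sparsity condition is the condition $\sqrt n\sum_j|b_j|/p\to0$ used by Wang et al. (2017) for Gaussian linear models.

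### 4.2 Simultaneous inference

Let $\mathcal C$ be the event that every fold is certified, and fix $\alpha\in(0,1)$. Apply the Benjamini–Hochberg procedure at level $\alpha$ to the $p$-values $2\bar\Phi(\sqrt n|\hat b_j|/\hat\sigma_j)$. Let $\hat k$ be its number of rejections and FDP its false discovery proportion.

**Theorem 5 (Certified simultaneous inference).** *Under Assumptions 1–3 alone,*
$$
\limsup\ \mathbb P\Big(\mathcal C,\ \max_{j\le p}\frac{\sqrt n|\hat b_j-b_j|}{\hat\sigma_j}>\bar\Phi^{-1}\big(\tfrac{\alpha}{2p}\big)\Big)\le\alpha .
$$
*Moreover, for every $\varepsilon>0$ and every sequence $k_n\to\infty$,*
$$\mathbb P\big(\mathcal C,\ \hat k\ge k_n,\ \mathrm{FDP}>\alpha+\varepsilon\big)\to0 .$$
*Under (C), $\mathbb P(\mathcal C)\to1$. Under (C) or under $\sum_j|b_j|\le p\tau_5$, both statements hold with $\mathcal C$ removed.*

An analyst who reports results only after certification therefore need not assume (C). Sparsity admits no comparable check in a linear factor model, where a sparse $b$ and a dense $b+\Gamma d$ generate the same data. The certificate concerns identification within model (1); it does not test that model.

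## 5 Weakly nonlinear confounding

To find how much nonlinearity is needed, consider a quadratic factor model (see Yalcin and Amemiya, 2001) with $n$ independent samples,

$$
y_i=\mu+bx_i+\gamma z_i+\psi z_i^2+\epsilon_i,\qquad\epsilon_i\sim\mathcal N(0,I_p), \tag{6}
$$

where the noise is independent of $(x_i,z_i)$. Let $\mathcal Q(\rho)$ be the class of such models in which:

- $x\sim\operatorname{Bernoulli}(1/2)$, the laws $P_0,P_1$ have densities at most $2$ on $[0,1]$, and $\varrho\ge1/2$;
- the entries of $\mu,b,\gamma$ lie in $[-2,2]$, and $\|\gamma\|\ge1$;
- $\|\psi\|\le\rho$ and $\operatorname{dist}(\psi,\operatorname{span}\gamma)\ge\rho/2$.

All parameters and both latent laws are unknown.

**Theorem 6 (Minimax rate).** *Let $p\ge n\to\infty$ and $0\le\rho\le n^{-1/2}$. Put*
$$\Delta=\frac1{\sqrt n}+\min\Big\{1,\frac1{n\sqrt p\,\rho^2}\Big\}.$$
*There is an estimator, not depending on $\rho$, with $\|\hat b-b\|=O_{\mathbb P}(\Delta)$ uniformly over $\mathcal Q(\rho)$. Conversely, for an absolute constant $c>0$,*
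$$\liminf\ \inf_{\hat b}\ \sup_{\mathcal Q(\rho)}\mathbb P(\|\hat b-b\|\ge c\Delta)\ge c .$$

Consistent estimation is thus possible exactly when $\rho\gg n^{-1/2}p^{-1/4}$, and root-$n$ estimation exactly when $\rho\gtrsim(np)^{-1/4}$. When $p\gg n$, both thresholds are $o(n^{-1/2})$. A quadratic coefficient of that size cannot be detected in a single gene, even with $z$ observed. Pooled over genes, it removes the need for sparsity.

## 6 Discussion

Under arbitrary confounding mechanisms, the need to restrict the effects comes from flat directions of the confounding surface. On a curved surface, dense effects admit oracle inference, and the data can certify that they are identified.

The results have limits. The treatment is binary and its effect is constant on the scale of a known link; the identification argument depends on this constancy. The confounders are bounded and of fixed dimension, and Theorems 3–5 require $p\ge n^{1+c}$. The method of Du et al. (2023) allows general covariates and some regimes with $p<n$, so ours does not contain it.

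The procedure is designed to establish what is attainable, and we have not evaluated it numerically. It uses bounds on the model constants, and Step 3 searches over a shift of bounded dimension with a convex feasibility problem at each value. The sharp threshold is proved only for model (6). Dense effects on surfaces that are flat in some directions, as with an unknown library size under a log link, remain to be treated.

# Appendix

| Appendix | Content |
|---|---|
| A | Proofs of Propositions 1 and 2 |
| B | Proof of Theorem 3, with Lemmas B.1–B.4 |
| C | Proofs of Theorems 4 and 5, with Lemma C.1 |
| D | Proof of Theorem 6 |

## A Identification

### A.1 Proof of Proposition 1

For $h=b$, the two laws are the images of $P_0$ and $P_1$ under $g$, so they share mass at least $3\kappa$. For $h\ne b$, the first law is carried by $\mathcal M$. The second gives $\mathcal M$ mass $P_1\{g(z)+b-h\in\mathcal M\}\le\kappa$, by (C). ∎

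### A.2 Proof of Proposition 2

The bound on $\|g_j^\rho\|_{C^s}$ follows after multiplying the added polynomial by a fixed smooth cutoff that equals one on $\mathcal Z$.

Put $Q(z)=(z,|z|^2)$ and $Sh=(\rho p)^{-1}\sum_j\gamma_jh_j$, so that $|Sh|\le\sqrt{r+1}\,\|h\|/\rho$. Then
$$Sg^\rho-Q=\frac1{\rho p}\sum_j\gamma_jg_j+\Big(\frac1p\sum_j\gamma_j\gamma_j^\top-I\Big)Q .$$
The derivative of this function is $O_{\mathbb P}(p^{-1/2})$ at each point, by Chebyshev's inequality, and is equicontinuous because $s>1$. Hence the Lipschitz constant of $Sg^\rho-Q$ on $\mathcal Z$ is $o_{\mathbb P}(1)$.

Fix $t\le1/2$ and work on the event that this constant is at most $t$. The implied constants below do not depend on $t$. Since $|Q(z)-Q(z')|\ge|z-z'|$, we have $\|g^\rho(z)-g^\rho(z')\|\asymp|z-z'|$.

Suppose $\|g^\rho(z)+h-g^\rho(z')\|\le t\|h\|$ with $h\neq0$. Then $\|h\|\asymp|z-z'|\lesssim1$. Write $Sh=(h_1,h_2)\in\mathbb R^r\times\mathbb R$. Applying $S$ gives
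$$z'-z=h_1+O(t\|h\|),\qquad|z'|^2-|z|^2=h_2+O(t\|h\|).$$
For small $t$, it follows that $|h_1|\asymp\|h\|$ and $\big|2z^\top h_1+|h_1|^2-h_2\big|\lesssim t|h_1|$. So $z$ lies in a slab of width $O(t)$ determined by $h$. The density of $P_1$ is at most $C^2$, so the slab has mass at most $\kappa$ once $t$ is small. ∎

## B Estimation of the treatment shift

Write $M=\phi(\mathcal Z)$. Let $N_z$ be the orthogonal projection of $\mathbb R^R$ onto the orthogonal complement of the range of $D\phi(z)$. Put $\varsigma=\min(s-1,1)$. The projection $\mathcal P$ is defined before Lemma B.1.

### B.1 Proof of Theorem 3

There are finitely many folds, so we fix one. Since $s>1$, Lemma B.2 gives

$$
\sup_{w\in\mathcal W,\ h,\ \|G\|_{C^s}\le1}\Big|\frac1n\sum_iw_i\{G(\hat v_i-hx_i)-G(v_i-hx_i)\}\Big|=O_{\mathbb P}(\tau_5\log^2n)=o_{\mathbb P}(\tau_4). \tag{7}
$$

**Part (1): the true shift is feasible.** Let $\nu=\min(P_0,P_1)$ and
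$$
\zeta_i=\frac{x_i}{\pi_1}\frac{d\nu}{dP_1}(z_i)-\frac{1-x_i}{\pi_0}\frac{d\nu}{dP_0}(z_i).
$$
These variables are bounded, with $\mathbb E[\zeta_i\mid z_i]=0$ and $\mathbb E[\zeta_ix_i]=\varrho$. Apply Lemma B.1 conditionally on the $z_i$. It gives $d:=\langle(I-\mathcal P)\zeta,x\rangle_n=\varrho+o_{\mathbb P}(1)$, and shows that $w=(I-\mathcal P)\zeta/d$ belongs to $\mathcal W$ w.h.p.

For treated $i$, we have $0\le\zeta_i/d\le1/(\pi_1d)\le1/(2\kappa\bar x)$ w.h.p., because $\varrho\ge3\kappa$. Also $\|w-\zeta/d\|_n\lesssim\tau_5^{1/2}\log n$. This gives the second constraint in (4).

Next, $v_i-\delta x_i=\phi(z_i)$ and $\|G\circ\phi\|_{C^s}\lesssim\|G\|_{C^s}$. Lemma B.1 and (7) therefore give $\operatorname{Imb}(w,\delta)=o_{\mathbb P}(\tau_4)$. Hence $\delta\in\hat{\mathcal H}$ w.h.p.

**Part (2): other shifts are infeasible.** Take $\ell_0$ and the functions $G_e$ from Lemma B.4(b), with $\varepsilon=t^2/100$. We claim that w.h.p. each of the following sets contains at most a fraction $1.2\kappa$ of the treated samples, simultaneously over unit vectors $e$ and over $|\eta|\ge\ell_0$:

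$$
\{i:|N_{z_i}e|\le t/4\},\qquad\{i:\operatorname{dist}(\phi(z_i)+\eta,M)\le t\ell_0/4\}. \tag{8}
$$

To see this, condition on $W$, which is independent of the main sample. For the first family, replace $e$ by the nearest point of a $t/8$-net of the sphere. The second set is empty if $|\eta|>\operatorname{diam}M+\ell_0$. Otherwise replace $\eta$ by the nearest point of a $t\ell_0/4$-net of the remaining annulus. Each set in (8) is then contained in one of a bounded number of sets whose $P_1$-mass is at most $\kappa$ by (11). The law of large numbers proves the claim.

Now let $h\in\hat{\mathcal H}$ with weights $w$, and put $\eta=\delta-h$. If $G$ vanishes on $M$, the controls contribute nothing to $\sum_iw_iG(v_i-hx_i)$. By (4) and (7),

$$
\Big|\frac1n\sum_ix_iw_i\,G(\phi(z_i)+\eta)\Big|\le2\tau_4\|G\|_{C^s}. \tag{9}
$$

Let $w_i^+$ be $w_i$ clipped to $[0,1/(2\kappa\bar x)]$. Then $n^{-1}\sum_ix_i|w_i-w_i^+|\le1/\log n$. The masses $x_iw_i^+/n$ are nonnegative and sum to $1+o(1)$. They put at most $0.6$ on each set in (8), and hence at least $1/3$ on its complement.

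Suppose $|\eta|\ge\ell_0$. By mollifying an indicator, choose $0\le G\le1$ with bounded $C^s$ norm that vanishes on $M$ and equals one at distance at least $t\ell_0/4$ from $M$. The left side of (9) is at least $1/3-o(1)$, a contradiction.

So $\eta=\ell e$ with $|e|=1$ and $0\le\ell<\ell_0$. With $G=G_e$, the left side of (9) is at least
$$\ell\Big\{\frac13\cdot\frac{t^2}{16}-\frac{t^2}{100}-o(1)\Big\}.$$
Thus $\ell\lesssim\tau_4$, uniformly over $\hat{\mathcal H}$. Since $\tau_4=o(\tau_3)$ and $\hat{\mathcal H}$ is nonempty, the fold is certified.

**Part (3): sparse effects.** The $f_l$ have bounded entries, so $|\delta|\lesssim p^{-1}\sum_j|b_j|\le\tau_5$. The weights of Part (1) satisfy $\operatorname{Imb}(w,0)\le\operatorname{Imb}(w,\delta)+\tilde O(\tau_5)\le\tau_4$ w.h.p. Hence $\hat\delta=0$ and $|\hat\delta-\delta|\le\tau_3$. ∎

### B.2 Technical lemmas

Given $z_1,\dots,z_n$, identify a function $F$ on $\mathcal Z$ with the vector $(F(z_i))_i$. Let $\mathcal P_l$ be the orthogonal projection of $\mathbb R^n$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-l}$. Its rank is at most $D_s2^{lr}$, where $D_s$ is the dimension of the space of such polynomials. Let $l_0$ be the largest $l$ with $2D_s2^{lr}\le K$, and put $\mathcal P=\mathcal P_{l_0}$.

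**Lemma B.1 (Projection bounds).** *For any fixed points $z_i$, we have $\|(I-\mathcal P)F\|_n\lesssim\tau_5^{1/2}\|F\|_{C^s}$. Let $\zeta_i$ be independent, centered and uniformly sub-exponential. With probability at least $1-p^{-3}$, simultaneously for all $F$,*
$$
\|\zeta\|_\infty+\|\mathcal P\zeta\|_\infty\lesssim\log n,\qquad\|\mathcal P\zeta\|_n\lesssim\tau_5^{1/2}\log n,\qquad|\langle(I-\mathcal P)\zeta,F\rangle_n|\lesssim\tau_5\log n\,\|F\|_{C^s}.
$$
*The same holds with the construction restricted to a fixed subset of the samples, keeping the normalization $1/n$.*

*Proof.* Taylor's theorem gives $\|(I-\mathcal P_l)F\|_n\lesssim2^{-ls}\|F\|_{C^s}$. With (2), this proves the first claim.

Choose $l_1$ with $2^{l_1r}\asymp n$. For $l_0\le l\le l_1$, take a Euclidean orthonormal basis of the range of $\mathcal P_l$ in which each vector is supported on one cube, with at most $D_s$ vectors per cube. Together with the coordinate vectors, these are $O(n)$ unit vectors. By Bernstein's inequality and $\log p\lesssim\log n$, all their Euclidean inner products with $\zeta$ are $O(\log n)$ with probability at least $1-p^{-3}$.

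This gives the sup-norm bounds and $\|\mathcal P_l\zeta\|_n\lesssim(2^{lr}/n)^{1/2}\log n$. The ranges are nested, so
$$
\langle(I-\mathcal P)\zeta,F\rangle_n=\sum_{l_0\le l<l_1}\langle\mathcal P_{l+1}\zeta,(I-\mathcal P_l)F\rangle_n+\langle\zeta,(I-\mathcal P_{l_1})F\rangle_n .
$$
The right side is at most a constant times $\|F\|_{C^s}\,n^{-1/2}\log n\sum_{l\ge l_0}2^{l(r/2-s)}$ in absolute value. Since $s>r/2$, this is of order $\|F\|_{C^s}(K/n)^{1/2}K^{-s/r}\log n$. Now use (2). The argument is unchanged on a subset. ∎

**Lemma B.2 (Error of the coordinates).** *We have $n^{-1}\sum_i|\hat v_i-v_i|=O_{\mathbb P}(\tau_5)$. On the reserved samples, $(n'p)^{-1}\sum_i\sum_{j\notin J}(\bar\theta_{ij}-\theta_{ij})^2=o_{\mathbb P}(1)$.*

*Proof.* Let $A=(m(\theta_{ij}))_{i,\,j\notin J}$. Approximate $m(g_j)$ and $m(b_j+g_j)$ by piecewise Taylor polynomials at level $l_0$, and use them for controls and treated respectively. This gives a matrix $A'$ of rank at most $K$ with $\|A-A'\|_F^2\lesssim np\tau_5$.

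If $\hat A$ is a best rank-$K$ approximation of $A+E$, comparison with $A'$ gives
$$\|\hat A-A\|_F^2\le\|A'-A\|_F^2+2\sqrt{2K}\,\|E\|_{\rm op}\|\hat A-A'\|_F .$$
Hence $\|\hat A-A\|_F^2\lesssim\|A'-A\|_F^2+K\|E\|_{\rm op}^2$.

Given all $(x_i,z_i)$, the entries of $E=2Y'-A$ are independent and centered, with bounded fourth moments. For such matrices, Latała (2005) gives $\mathbb E\|E\|_{\rm op}\lesssim\sqrt n+\sqrt p$. The map $\mathsf L$ is Lipschitz and $\mathsf L(m(\theta_{ij}))=\theta_{ij}$, so
$$\frac1{np}\sum_i\sum_{j\notin J}(\hat\theta_{ij}-\theta_{ij})^2=O_{\mathbb P}(\tau_5).$$
The same argument on the reserved samples gives the rate $K/n'+\tau_5=o(1)$.

Insert (3) into the definition of $\hat v_i$. The $f_l$ have bounded entries, so the quadratic remainders contribute $O_{\mathbb P}(\tau_5)$ on average over $i$. Split the noise term according to the two sets of entries. For either set, condition on $W$, the coins, all $(x_i,z_i)$, and the outcomes in the other set. Its contribution to $\hat v_i$ is then centered with variance $O(1/p)$. Finally, $p^{-1/2}\le\tau_5$. ∎

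**Lemma B.3 (Projection preserves the geometry).** *For sufficiently small fixed $\lambda$, w.h.p. $\|\phi\|_{C^s}\lesssim1$ and*

$$
|\phi(z)-\phi(z')|\ge|z-z'|/(2C)\qquad(z,z'\in\mathcal Z). \tag{10}
$$

*Under (C), also, for all $\eta\ne0$ and all unit vectors $e$,*

$$
P_1\{\operatorname{dist}(\phi(z)+\eta,M)\le t|\eta|/2\}\le\kappa,\qquad P_1\{|N_ze|<t/2\}\le\kappa. \tag{11}
$$

*Proof.* The bound on $\|\phi\|_{C^s}$ holds because $W$ is a contraction. Let $\Pi$ be the projection onto the orthogonal complement of $f_1,\dots,f_R$. We first show that for any $\varepsilon>0$ and all sufficiently small fixed $\lambda$, w.h.p.

$$
\|\Pi\{g(z)-g(z')\}\|\le\varepsilon|z-z'|\qquad(z,z'\in\mathcal Z). \tag{12}
$$

In proving (12), implied constants do not depend on $\lambda$. By Lemma B.2 and $|J|\lesssim\lambda p$, the reserved samples satisfy
$$n'^{-1}\sum_i\|\bar\theta_i-\theta_i\|^2\lesssim\lambda+o_{\mathbb P}(1).$$
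For each integer $L\ge2$, all values of $\theta=bx+g(z)$ lie within $O(L^{-1/r})$ of a subspace of dimension at most $L$, spanned by $b$ and the values of $g$ on a grid. So the eigenvalues of $\hat\Sigma$ after the $L$th sum to $O(L^{-2/r}+\lambda)+o_{\mathbb P}(1)$. Every discarded eigenvalue is below $\lambda$, and therefore
$$n'^{-1}\sum_i\|\Pi\theta_i\|^2\lesssim L\lambda+L^{-2/r}+o_{\mathbb P}(1).$$

Let $\Sigma'$ and $\Sigma$ be the empirical and population second-moment operators of $\theta$. Then
$$|\operatorname{tr}\Pi(\Sigma'-\Sigma)|\le|\operatorname{tr}(\Sigma'-\Sigma)|+\sqrt R\,\|\Sigma'-\Sigma\|_{\rm HS}=o_{\mathbb P}(1),$$
because $\|\theta\|$ is bounded. Choosing $L$ large and then $\lambda$ small makes $\mathbb E[\|\Pi\theta\|^2\mid W]$ arbitrarily small w.h.p., where $\theta$ is a fresh draw.

Integrate the inequality $\|\Pi b\|^2\le2\|\Pi g(z)\|^2+2\|\Pi(g(z)+b)\|^2$ against $\min(P_0,P_1)$. By (O), $\|\Pi b\|$ is small, and hence so is $\int\|\Pi g(z)\|^2dz$, since the density of $z$ is bounded below. The function $\Pi g$ has a bounded Lipschitz constant, so $\sup_z\|\Pi g(z)\|$ is small too. A one-sided difference inside the cube gives, for $0<\ell\le1/2$,
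$$\|\partial_k\Pi g(z)\|\le\frac2\ell\sup_{z'}\|\Pi g(z')\|+O(\ell^\varsigma).$$
This proves (12).

Taking $\varepsilon\le1/(2C)$ gives (10). Under (C), take $\varepsilon\le t/(8C)$. Given $\eta$, put $h=\sum_l\eta_lf_l$, so that $\|h\|=|\eta|$. If $|\phi(z)+\eta-\phi(z')|\le t|\eta|/2$, then $|z-z'|\le4C|\eta|$ by (10). By (12), $\|g(z)+h-g(z')\|\le t\|h\|$. So (C) gives the first bound in (11).

If $z$ is interior and $|N_ze|<t/2$, then $\operatorname{dist}(\phi(z)+\ell e,M)\le t\ell/2$ for all small $\ell>0$. Fatou's lemma gives the second bound. ∎

**Lemma B.4 (Extensions and test functions).** *Suppose (10) holds and $\|\phi\|_{C^s}\lesssim1$.*

*(a) Every $F\in C^s(\mathbb R^r)$ equals $G\circ\phi$ on $\mathcal Z$ for some $G$ with $\|G\|_{C^s}\lesssim\|F\|_{C^s}$.*

*(b) For every $\varepsilon>0$ there is a constant $\ell_0>0$ with the following property. For each unit vector $e$ there is a function $G_e$ vanishing on $M$, with $\|G_e\|_{C^s}\lesssim1$, such that*
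$$\big|G_e(\phi(z)+\ell e)-\ell|N_ze|^2\big|\le\varepsilon\ell\qquad(z\in\mathcal Z,\ 0\le\ell\le\ell_0).$$

*Proof.* By (10), the pseudoinverses $D\phi(z)^+$ are uniformly bounded on $\mathcal Z$. For $z^*\in\mathcal Z$, the map $H(z)=D\phi(z^*)^+\{\phi(z)-\phi(z^*)\}$ has derivative $I$ at $z^*$. By the inverse function theorem, it is invertible on a ball of fixed radius, and the inverse has bounded $C^s$ norm. Therefore
$$\iota(v)=H^{-1}\big(D\phi(z^*)^+\{v-\phi(z^*)\}\big)$$
is defined on the ball of radius $d_0$ about $\phi(z^*)$, for any sufficiently small constant $d_0$. By (10), $\iota(\phi(z))=z$ whenever $z\in\mathcal Z$ and $\phi(z)$ lies in that ball.

Cover $M$ by a bounded number of the concentric balls of radius $d_0/2$, with local inverses $\iota_k$. Choose smooth $\chi_k\ge0$ that are supported in the full balls, sum to one on $M$, and have norms bounded in terms of $d_0$. For (a), take $G=\sum_k\chi_k\,F\circ\iota_k$.

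For (b), take
$$G_e(v)=\sum_k\chi_k(v)\,e^\top\{v-\phi(\iota_k(v))\}.$$
Each expression in braces vanishes on $M$ within its ball. So $G_e=0$ on $M$, and
$$\nabla G_e(\phi(z))^\top e=\sum_k\chi_k(\phi(z))\,e^\top\{I-D\phi(z)D\iota_k(\phi(z))\}e .$$
For a chart centered at $z^*$,
$$D\phi(z)D\iota(\phi(z))=D\phi(z)\{D\phi(z^*)^+D\phi(z)\}^{-1}D\phi(z^*)^+=I-N_z+O(d_0^\varsigma).$$
The directional derivative is thus $|N_ze|^2+O(d_0^\varsigma)$. Fix $d_0$ so that this error is at most $\varepsilon/2$. Then fix $\ell_0$ so that the Taylor remainder $O(\ell^{1+\varsigma})$ is at most $\varepsilon\ell/2$. ∎

## C Asymptotic normality and simultaneous inference

Put $T_j=\sqrt n(\hat b_j-b_j)/\hat\sigma_j$. For a fold $J$, let $\mathcal E_J=\{|\hat\delta-\delta|\le\tau_3\}$. Let $\mathcal G_J$ be the $\sigma$-field generated by the confounders, the auxiliary randomization, and all data except $\{y_{ij}:j\in J,\ \xi_i=0\}$.

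### C.1 Proof of Theorem 4

Under either condition of the theorem, Theorem 3 gives $\mathbb P(\mathcal E_J)\to1$ for every fold. Both conclusions follow from Lemma C.1, since the number of folds is fixed. ∎

### C.2 Proof of Theorem 5

Let $\mathcal A_J$ be the events of Lemma C.1. By Theorem 3(1), $\mathbb P(\mathcal C\setminus\bigcap_J\mathcal A_J)\to0$. For large $p$, we have $\bar\Phi^{-1}(\alpha/2p)\le2\sqrt{\log p}$. Lemma C.1 then gives
$$\sum_J\sum_{j\in J}\mathbb P\big(\mathcal A_J,\ |T_j|>\bar\Phi^{-1}(\alpha/2p)\big)\le\alpha+o(1),$$
which proves the first claim.

For the second, we use a standard argument based on moderate deviations (cf. Liu and Shao, 2014). Let $V_J(q)$ count the $j\in J$ with $b_j=0$ and $p$-value at most $q$. Given $\mathcal G_J$ and on $\mathcal A_J$, it is a sum of independent indicators. Its mean and variance are at most $(1+o(1))|J|q$, uniformly over $q\ge\alpha/p$.

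Fix $\varepsilon'>0$ and put $q_l=\alpha k_n(1+\varepsilon')^l/p$. Since $|J|\asymp p$, Chebyshev's inequality gives
$$\sum_{l\ge0}\mathbb P\big(\mathcal A_J,\ V_J(q_l)>(1+\varepsilon')|J|q_l\big)\lesssim\sum_{l\ge0}\frac1{k_n(1+\varepsilon')^l}\to0 .$$
By monotonicity, outside an event of vanishing probability, $\mathcal C$ implies
$$\sum_JV_J(\alpha k/p)\le(1+\varepsilon')^2\alpha k\qquad\text{for all }k\ge k_n .$$
The number of false rejections is $\sum_JV_J(\alpha\hat k/p)$, and $\varepsilon'$ is arbitrary.

Finally, $\mathbb P(\mathcal C)\to1$ under (C) by Theorem 3(2). Under (C) or sparsity, $\mathbb P(\bigcap_J\mathcal A_J)\to1$, so $\mathcal C$ can be removed. ∎

### C.3 Technical lemma

**Lemma C.1 (Conditional tail approximation).** *Under Assumptions 1–3, there is an event $\mathcal A_J\in\mathcal G_J$ with $\mathbb P(\mathcal E_J\setminus\mathcal A_J)\to0$ on which the following hold. Given $\mathcal G_J$, the statistics $T_j$, $j\in J$, are independent, and*
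$$\mathbb P(\pm T_j\ge\ell\mid\mathcal G_J)=(1+o(1))\bar\Phi(\ell)$$
*uniformly over $j\in J$ and $0\le\ell\le2\sqrt{\log p}$. If the working precisions are correct, then $\max_{j\in J}\hat\sigma_j^2\mathcal I_j\le1+o(1)$ with conditional probability at least $1-p^{-2}$.*

*Proof.* Let $\mathcal A_J$ be the intersection of $\mathcal E_J$, the event (10), the event $n^{-1}\sum_i|\hat v_i-v_i|\le\tau_3$, and the concentration events invoked in Parts (1) and (2) below for all $j\in J$. All of these belong to $\mathcal G_J$. Lemmas B.1–B.3 and a union bound give $\mathbb P(\mathcal E_J\setminus\mathcal A_J)\to0$. On $\mathcal A_J$,

$$
\frac1n\sum_i|\hat u_i-\phi(z_i)|\le2\tau_3. \tag{13}
$$

All bounds below are uniform in $j$.

**Part (1): the initial fit.** By Lemma B.4(a), there are functions $G_0^*,G_1^*$ of bounded $C^s$ norm with $G_x^*\circ\phi=m(b_jx+g_j)$. They are feasible in the least squares problem of Step 4.

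Put $F_i=\hat G_{x_i}(\phi(z_i))-m(\theta_{ij})$. Compare the two least squares objectives, and replace $\hat u_i$ by $\phi(z_i)$ using (13) and $\max_i\xi_i|\epsilon_{ij}|\lesssim\log n$. This gives
$$
\frac{\|F\|_n^2}{\log n}\le\frac1n\sum_i\Big(\frac1{\log n}-\xi_i\Big)F_i^2+\frac2n\sum_i\xi_i\epsilon_{ij}F_i+\tilde O(\tau_3).
$$
Within each treatment group, $F$ and $F^2$ are functions of $z_i$ with $C^s$ norm $\tilde O(1)$. Also $\|F^2\|_n\lesssim\|F\|_n\log n$.

Condition on all $(x_i,z_i)$ and apply Lemma B.1 in each group, with multipliers $1/\log n-\xi_i$ and $\xi_i\epsilon_{ij}$. Splitting each multiplier vector as $\mathcal P\zeta+(I-\mathcal P)\zeta$ bounds both sums by $\tilde O(\tau_5^{1/2}\|F\|_n+\tau_5)$. The lemma holds simultaneously for all functions, so it does not matter that $F$ depends on the data. Hence $\|F\|_n^2=\tilde O(\tau_3)$.

Since $\mathsf L$ is bounded and Lipschitz, $(\check\theta_{ij}-\theta_{ij})^2\lesssim F_i^2+|\hat u_i-\phi(z_i)|\log n$. Therefore

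$$
\frac1n\sum_i(\check\theta_{ij}-\theta_{ij})^2=\tilde O(\tau_3). \tag{14}
$$

**Part (2): the weights.** Put $\zeta_i=(1-\xi_i)\,\omega_j(\theta_{ij})\{x_i-e_j(z_i)\}$. Given all $(z_i,\xi_i)$, these variables are independent, bounded and centered. By Hoeffding's inequality, with probability at least $1-p^{-3}$,
$$\langle\zeta,x\rangle_n=\mathcal I_j+o(1),\qquad\frac1n\sum_i\frac{\zeta_i^2}{\omega_j(\theta_{ij})}=\mathcal I_j+o(1).$$
Form $\mathcal P$ on the samples with $\xi_i=0$. Let $w^\circ=(I-\mathcal P)\zeta/\langle(I-\mathcal P)\zeta,x\rangle_n$ there, and $w^\circ_i=0$ elsewhere.

By Lemma B.1 and (13), $w^\circ\in\mathcal W$ and $\operatorname{Imb}(w^\circ,\hat\delta)=\tilde O(\tau_5+\tau_3)\le\tau_2$. So (5) is feasible. By (14) and $\|\mathcal P\zeta\|_n=o(1)$, the objective at $w^\circ$ is $1/\mathcal I_j+o(1)$. The solution $w$ therefore satisfies

$$
\frac1n\sum_i\frac{w_i^2}{\omega_j(\check\theta_{ij})}\le\frac1{\mathcal I_j}+o(1). \tag{15}
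$$

**Part (3): the bias.** By Lemma B.4(a), $g_j=G\circ\phi$ with $\|G\|_{C^s}\lesssim1$. The constraint in (5) and the bound (13) give $|n^{-1}\sum_iw_ig_j(z_i)|\lesssim\tau_2$. Using (3), (14) and $\langle w,x\rangle_n=1$, we obtain

$$
\sqrt n(\hat b_j-b_j)=\frac1{\sqrt n}\sum_iX_i+O(n^{-2a}),\qquad X_i=\frac{w_i\epsilon_{ij}}{m'(\check\theta_{ij})}. \tag{16}
$$

The weights and initial fits are $\mathcal G_J$-measurable, and $w_i=0$ when $\xi_i=1$. So, given $\mathcal G_J$, the $X_i$ are independent and centered. Each $T_j$ then depends only on its own column of errors, which gives independence over $j\in J$.

**Part (4): variance and tails.** Let $\sigma_j^2=n^{-1}\sum_i\mathbb E[X_i^2\mid\mathcal G_J]$. Then $\sigma_j^2\gtrsim\|w\|_n^2\ge1$. By (14) and the triangle inequality, $\hat\sigma_j=\|X\|_n+\tilde O(\tau_3^{1/2})$.

Every fixed moment of $X_i$ is $\tilde O(1)$, and $p\le n^C$. Rosenthal's inequality with a large fixed exponent thus gives $|\|X\|_n^2-\sigma_j^2|\le n^{-1/4}$ with conditional probability at least $1-p^{-3}$. On that event,

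$$
\hat\sigma_j/\sigma_j=1+O(n^{-1/4}). \tag{17}
$$

We use the following form of Cramér's theorem (Saulis and Statulevičius, 1991, Chapter 3). Let $X_i$ be independent and centered, with $|\mathbb EX_i^k|\le k!B^{k-2}\mathbb EX_i^2$ for all $k\ge3$. Put $V^2=\sum_i\mathbb EX_i^2$, and suppose $V/B\to\infty$. Then $\mathbb P(\sum_iX_i\ge\ell V)/\bar\Phi(\ell)\to1$, uniformly over $0\le\ell=o((V/B)^{1/3})$.

By Assumption 1, this applies conditionally to $\pm X_i$, with $B\lesssim\log^2n$ and $V\gtrsim\sqrt n$. For $\ell\le2\sqrt{\log p}$, the errors in (16) and (17) change $\bar\Phi(\ell)$ by a factor $1+o(1)$, and $p^{-3}=o(\bar\Phi(\ell))$. This proves the tail approximation.

If $\omega_j$ is correct, (14) shows that $\sigma_j^2$ differs from the left side of (15) by $o(1)$. The last claim follows from (17) and a union bound. ∎

## D Proof of Theorem 6

Write $\Delta_0=(n\sqrt p\,\rho^2)^{-1}$.

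### D.1 Upper bound

**A scalar coordinate.** Set aside two control samples, say $1$ and $2$, and let $e=(y_1-y_2)/\|y_1-y_2\|$. We have $\|y_1-y_2\|=O_{\mathbb P}(1)$ and $\langle y_1-y_2,\gamma\rangle=(z_1-z_2)\|\gamma\|^2+o_{\mathbb P}(1)$. The density of $P_0$ is bounded, so $c_1=\langle e,\gamma\rangle$ satisfies $1/c_1=O_{\mathbb P}(1)$. It suffices to argue conditionally on $e$, with $|c_1|$ bounded below.

For the other samples, put
$$v_i=\langle e,y_i\rangle=c_0+\delta x_i+c_1z_i+c_2z_i^2+\nu_i .$$
Here $c_0=\langle e,\mu\rangle$, $\delta=\langle e,b\rangle\in[-2,2]$, $|c_2|\le\rho$, and $\nu_i\sim\mathcal N(0,1/p)$. Eliminating the linear term in $z_i$ from (6) gives the exact identity
$$y_i=\mu'+b'x_i+\gamma'v_i+\psi'z_i^2+(e-\gamma')\nu_i+\epsilon_i^\perp,$$
where
$$\gamma'=\gamma/c_1,\qquad\mu'=\mu-c_0\gamma',\qquad b'=b-\delta\gamma',\qquad\psi'=\psi-c_2\gamma'.$$
The component $\epsilon_i^\perp$ of the noise orthogonal to $e$ is independent of $(x_i,z_i,\nu_i)$. By the definition of $\mathcal Q(\rho)$, $\|\psi'\|\asymp\rho$.

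**Two regressions.** Divide the samples into halves. In each half, regress $y_i$ on $d_i=(1,x_i,v_i,v_i^2,x_iv_i)$. Up to $o(1)$ in mean square, $d_i$ is a boundedly invertible linear function of $(1,x_i,z_i,z_i^2,x_iz_i)$. The conditional densities are bounded, so the normalized Gram matrix and its inverse are $O_{\mathbb P}(1)$.

Since $\rho+p^{-1/2}\lesssim n^{-1/2}$, we have $z_i^2=c_1^{-2}(v_i-c_0-\delta x_i)^2$ up to a remainder with root mean square $O_{\mathbb P}(n^{-1/2})$. Also $n^{-1}\sum_id_i\nu_i=O_{\mathbb P}((np)^{-1/2})$, because its mean is $O(1/p)$ and its variance is $O(1/(np))$. Hence the coefficient vectors of $v_i^2$ and $x_iv_i$ in half $k$ are
$$U_k=c_1^{-2}\psi'+B_k+Z_k,\qquad V_k=-2\delta c_1^{-2}\psi'+B_k'+Z_k' .$$

Given all $(x_i,z_i,\nu_i)$, the vectors $B_k,B_k'$ are fixed, with norms $O_{\mathbb P}(\rho n^{-1/2}+(np)^{-1/2})$. The vectors $Z_k,Z_k'$ are centered Gaussian with covariance at most $O_{\mathbb P}(1/n)I_p$, and are independent across halves. Their inner products with a fixed $h$ are $O_{\mathbb P}(\|h\|(np)^{-1/2})$. Their inner products across halves are $O_{\mathbb P}(n^{-1}p^{-1/2})$. Therefore
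$$\langle U_1,U_2\rangle=c_1^{-4}\|\psi'\|^2+O_{\mathbb P}(\varpi),\qquad\langle U_1,V_2\rangle=-2\delta c_1^{-4}\|\psi'\|^2+O_{\mathbb P}(\varpi),$$
where $\varpi=\rho^2n^{-1/2}+\rho(np)^{-1/2}+n^{-1}p^{-1/2}$. For $\rho>0$, using $p\ge n$,
$$\varpi/\rho^2=n^{-1/2}+(\Delta_0p^{-1/2})^{1/2}+\Delta_0\lesssim n^{-1/2}+\Delta_0 .$$

**The estimator.** Let $\hat\delta$ be $-\langle U_1,V_2\rangle/(2\langle U_1,U_2\rangle)$, clipped to $[-2,2]$. Then $\hat\delta-\delta=O_{\mathbb P}(\Delta)$, including when $\rho=0$. The fitted coefficients $\hat b'$ and $\hat\gamma'$ of $x_i$ and $v_i$ in the first half have errors of norm $O_{\mathbb P}(\rho+n^{-1/2})=O_{\mathbb P}(n^{-1/2})$. Since $b=b'+\delta\gamma'$, the estimator $\hat b=\hat b'+\hat\delta\hat\gamma'$ attains the rate.

### D.2 Lower bound

**The term $\min(1,\Delta_0)$.** Let $v_i$ be uniform on $[1/2,1]$ and independent of $x_i$. For $\delta\in[0,1/4]$, set
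$$z_i=v_i-\delta x_i,\qquad\mu=0,\qquad\gamma=\mathbf 1,\qquad b=\delta\mathbf 1,$$
and draw the $\psi_j$ independently and uniformly from $\{\pm\rho\}$. The overlap is $1-2\delta\ge1/2$, and the model belongs to $\mathcal Q(\rho)$ with prior probability tending to one.

Reveal the pairs $(x_i,v_i)$, whose law does not depend on $\delta$. Given these, the columns $(y_{ij}-v_i)_i$ are independent, with common law
$$\Lambda_\delta=\tfrac12\mathcal N(A_\delta,I_n)+\tfrac12\mathcal N(-A_\delta,I_n),\qquad A_\delta=\rho\big((v_i-\delta x_i)^2\big)_{i\le n}.$$
Here $|A_\delta|\le\rho\sqrt n\le1$ and $|A_\delta-A_0|\le2\delta\rho\sqrt n$.

The density of $\Lambda_\delta$ relative to $\mathcal N(0,I_n)$ is $L_\delta(y)=e^{-|A_\delta|^2/2}\cosh(A_\delta^\top y)\ge e^{-1/2}$. Under the standard normal law, $\mathbb E[L_\delta L_{\delta'}]=\cosh(A_\delta^\top A_{\delta'})$. Thus
$$
\chi^2(\Lambda_\delta\,\|\,\Lambda_0)\le e^{1/2}\sum_{k\ge1}\frac{|A_\delta^{\otimes2k}-A_0^{\otimes2k}|^2}{(2k)!}
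\le e^{1/2}|A_\delta-A_0|^2\sum_{k\ge1}\frac{(2k)^2(n\rho^2)^{2k-1}}{(2k)!}\lesssim n^2\rho^4\delta^2 .
$$
The Kullback–Leibler divergence between the two full experiments is therefore $O(pn^2\rho^4\delta^2)=O(\delta^2/\Delta_0^2)$.

Take $\delta$ to be a small constant multiple of $\min(1,\Delta_0)$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $b$ are $\delta$ apart. So every estimator errs by at least $\delta/2$ with probability at least $1/4-o(1)$ at some model in $\mathcal Q(\rho)$.

**The term $n^{-1/2}$.** Reveal the $z_i$ and all parameters except $b$. Draw the $b_j$ independently and uniformly from $\{\pm n^{-1/2}\}$. Any estimator gets each sign wrong with probability at least $\bar\Phi(1)$. Hence, with probability at least $\bar\Phi(1)/2$, it gets at least a fraction $\bar\Phi(1)/2$ of the signs wrong. On that event, $\|\hat b-b\|^2\ge\bar\Phi(1)/(2n)$.

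Taking the larger of the two lower bounds completes the proof. ∎
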